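\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{A Sharp Threshold for the Coalescence Time of Perfect Samplers for Exponential Family Random Graph Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Butts's perfect sampler for exponential family random graph models stops when two bounding processes meet. Its original analysis guarantees this only after a number of updates exponential in $n^2$, where $n$ is the number of vertices. For dense models built from subgraph counts, with parameters of either sign, we identify exactly the parameters at which $O(n^2\log n)$ updates suffice. There we find the leading constant and a Gumbel limit law. At almost every other parameter the time is $e^{\Omega(n)}$, whatever the order of the updates. We also give refined bounding rules that can be exponentially faster, and that approach the best performance attainable by bounding processes for the Gibbs sampler. For the Markov graphs we obtain explicit thresholds, and show that the Gibbs sampler can coalesce exponentially earlier than any bounding process.
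\end{abstract}

\section{Introduction}

Exponential family random graph (ERG) models are a standard description of networks whose edges depend on one another \citep{fs}, and most work with them rests on simulation. \citet{butts} showed how to simulate them exactly by coupling from the past \citep[CFTP;][]{pw}. A lower and an upper graph are made to enclose every trajectory of the Gibbs sampler, and the cost of a draw is governed by the number $T$ of updates needed for the two to meet. Theorem~1 of that paper states that, if each of the $N=\binom n2$ edge variables is updated within every $s$ steps, then
\begin{equation}\label{old}
\Pr(T>ks)\le(1-\epsilon^s)^k
\end{equation}
for some $\epsilon>0$. Since $s\ge N$, this is informative only after $e^{\Omega(n^2)}$ updates. The paper leaves open whether the Gibbs sampler can coalesce without the bounds meeting, and whether coalescence can be detected more efficiently.

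A polynomial bound for all ERG models is not to be expected \citep{bde}, but more than \eqref{old} is known in special cases. For dense subgraph-count models with nonnegative dependence parameters, the Gibbs sampler is monotone. In that case \citet{bbs} used the monotone coupling to prove mixing in $\Theta(n^2\log n)$ steps at high temperature, and they proved exponentially slow mixing at low temperature. \citet{cgl} bounded the cost of monotone CFTP by the mixing time, up to a logarithm. Without monotonicity, bounding chains are known to coalesce quickly under contraction conditions of Dobrushin type \citep{huber,pb}. Finally, the general reduction of \citet{glmp} turns an $O(n^2\log n)$ mixing bound into a different exact sampler that takes $O(n^4\log n)$ steps. None of these results locates the point at which the bounding processes fail when some parameter is negative. As we shall see, the mixing time does not locate it either.

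Here we find this threshold for all dense subgraph-count models. It is determined by a map on the subintervals of $[0,1]$. If the iterates of the map shrink to a point at a rate $\kappa<1$, then the right side of \eqref{old} can be replaced by $CN\rho^k$ for any $\rho\in(\kappa,1)$. Under random scan we obtain the sharper statement that $T/N$ equals $(\log N)/(1-\kappa)$ plus an asymptotically Gumbel term. At every other parameter Butts's processes are slower by at least a power of $n$, and at almost every such parameter they need $e^{\Omega(n)}$ updates. We also answer both of the open questions affirmatively, with exponential separations, and determine the best performance that bounding processes can achieve.

Several ingredients have precedents. The plan of a burn-in followed by contraction is due to \citet{bbs}, whose scalar map is the restriction of ours to one-point intervals. Comparison with Bernoulli graphs appears in \citet{butts11} and \citet{bnn}, and tracing disagreements backward is in the spirit of \citet{vdbm}. Gumbel limits for monotone coupling times were studied for lattice models by \citet{cegw}. Limits on the power of bounding chains were proved for colorings by \citet{dlyz}, and observed numerically for Ising models by \citet{cpm} and \citet{pb}.

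After fixing notation, we define the bounding rules and prove the threshold and the limit law in Section~\ref{sec:main}. Section~\ref{sec:markov} applies these results to the Markov graphs. Section~\ref{sec:ext} treats arbitrary bounding processes and the coalescence of the Gibbs sampler itself.

\subsection{Notation and Core Concepts}

A graph $y$ on $\{1,\dots,n\}$ is identified both with its edge set and with its vector of edge indicators. The letters $e,f,h$ denote pairs of vertices. Fix graphs $H_1,\dots,H_q$ without isolated vertices, each with at most $v$ vertices. Here $H_1$ is a single edge, and $H_k$ has $d_k+1\ge2$ edges for $k\ge2$. Put
\[
t_k(y)=\frac{\text{number of copies of $H_k$ in $y$}}{\text{number of copies of $H_k$ in $K_n$ that contain a given edge}},
\]
where copies need not be induced. The model is $\Pr(Y=y)\propto\exp(\theta^Tt(y))$, with $\theta\in\mathbb R^q$ fixed as $n$ grows. Up to constant factors and the use of falling factorials for powers of $n$, this is the usual dense scaling \citep{bbs,cd}. No sign condition is placed on $\theta$.

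Let $\partial_eF(y)=F(y\cup\{e\})-F(y\setminus\{e\})$. The change score $\Delta_e(y)_k=\partial_et_k(y)$ is the fraction of the copies of $H_k$ through $e$ whose other edges all lie in $y$. Write $g_e=\theta^T\Delta_e$ and $\sigma=\logit^{-1}$. A Gibbs update of $e$ uses a fresh uniform \emph{coin} $\xi\in[0,1]$ and sets $y_e=\one\{\xi\le\sigma(g_e(y))\}$. The mean of $g_e$ on a Bernoulli graph of density $x$ is
\[
\psi(x)=\theta_1+\sum_{k\ge2}\theta_kx^{d_k},
\]
and we set $\varphi=\sigma\circ\psi$.

A \emph{schedule} is a sequence of pairs to be updated, independent of the coins, in which every pair recurs infinitely often. Put $R_0=0$, and let $R_{k+1}$ be the first step by which every pair has been updated after step $R_k$. The hypothesis of \eqref{old} gives $R_k\le ks$. \emph{Random scan} is the schedule of independent uniform pairs.

The letters $C,c$ denote positive constants that do not depend on $n$ or on the schedule. We use the inequality of \citet{mcd}: if changing the $i$th of a family of independent variables changes $F$ by at most $c_i$, then $\Pr(|F-\E F|>\eta)\le2\exp(-2\eta^2/\sum_i c_i^2)$.

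\section{Coalescence of the Bounding Processes}\label{sec:main}

\subsection{Definition of the Bounding Rules}

For $L\subseteq U$, the \emph{box} $[L,U]$ is the set of graphs between $L$ and $U$. The \emph{status} of a pair is present if it lies in $L$, undecided if it lies in $D=U\setminus L$, and absent otherwise. Given a decomposition $g_e=\sum_ag_{e,a}$ into pieces, put
\[
g_e^-(L,U)=\sum_a\min_{y\in[L,U]}g_{e,a}(y),\qquad g_e^+(L,U)=\sum_a\max_{y\in[L,U]}g_{e,a}(y).
\]
The bounding processes start from the full box $[\varnothing,K_n]$. An update of $e$ sets
\[
L_e=\one\{\xi\le\sigma(g_e^-)\},\qquad U_e=\one\{\xi\le\sigma(g_e^+)\}.
\]
It leaves $e$ undecided with probability equal to the length $|P_e|$ of the interval $P_e=[\sigma(g_e^-),\sigma(g_e^+)]$. The box contains every Gibbs trajectory driven by the same coins. Let $T$ be the first step at which $L=U$; equality persists afterward.

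We consider three rules.
\begin{itemize}
\item The \emph{termwise rule} has the pieces $\theta_k\Delta_e(\cdot)_k$. This is the rule of \citet{butts}.
\item The \emph{window rule of order $m$}, for a fixed $m\ge v$, has one piece for each set $W\supset e$ of $m$ vertices. Let $g_e^W$ be the function $g_e$ of the $m$-vertex model on $W$, with the same $\theta$. All copies of $H_k$ through $e$ lie in equally many windows $W$, so $g_e=\avg_Wg_e^W$. The pieces are the terms of this average.
\item The \emph{exact rule} has the single piece $g_e$. This is the usual single-site bounding chain \citep{hn,cpm,huber}. We do not assume that it can be computed efficiently.
\end{itemize}
Under each rule, a larger box gives a larger interval $P_e$, so updates preserve inclusion of boxes. Moreover, the maximum of an average is at most the average of the maxima. Hence the intervals shrink as we pass from the termwise rule to the window rules of order $v,v+1,\dots,n$, the last being the exact rule. With common coins, $T$ is nonincreasing along this list.

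\subsection{Estimates for the Change Scores}

For distinct $e,f,h$, let $w_{ef}$ be the sum over $k$ of $|\theta_k|$ times the fraction of the copies of $H_k$ through $e$ that contain $f$. Define $w_{efh}$ in the same way, with copies containing both $f$ and $h$. These weights are zero when indices coincide. They are symmetric in their indices, and
\begin{equation}\label{weights}
\sum_fw_{ef}\le C,\qquad w_{ef}\le C/n,\qquad\sum_hw_{efh}\le Cw_{ef}.
\end{equation}
The first and third bounds hold because a copy has boundedly many edges. The second holds because $f$ has a vertex outside $e$.

Give each pair an independent uniform coin, and let $G_x$ be the graph of pairs whose coin is at most $x$. Define
\[
j_{ef}(y)=\sum_a|\partial_fg_{e,a}(y)|,\qquad\Gamma_n(x)=\sum_f\E\,j_{ef}(G_x),\qquad\psi_n^\pm(l,u)=\E\,g_e^\pm(G_l,G_u).
\]
By symmetry, the last two do not depend on $e$.

\begin{lemma}\label{lem:local}
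The following hold for every rule, with constants independent of both $n$ and $m$.
\begin{enumerate}
\item[(a)] Changing the status of $f$ changes $g_e^\pm$ by at most $w_{ef}$. Changing $y_h$ changes $j_{ef}(y)$ by at most $w_{efh}$.
\item[(b)] If $L$ and $U$ both agree with a graph $y$ outside a set $M$ of pairs, then
\[
\Big|g_e^+(L,U)-g_e^-(L,U)-\sum_{f\in D}j_{ef}(y)\Big|\le3\sum_{f\in D}\sum_{h\in M}w_{efh}.
\]
\item[(c)] The functions $\psi_n^\pm$ and $\Gamma_n$ are Lipschitz, and for $l\le x\le u$,
\[
\psi_n^\pm(l,u)=\psi\Big(\frac{l+u}2\Big)\pm\frac{u-l}2\,\Gamma_n(x)+O\big((u-l)^2\big).
\]
\item[(d)] For $\eta>0$, $\Pr\big(|g_e^\pm(G_l,G_u)-\psi_n^\pm(l,u)|>\eta\big)\le2e^{-c\eta^2n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each copy of $H_k$ through $e$ contributes one monomial to $g_e$. Every rule divides that monomial among its pieces in nonnegative shares that sum to one. Therefore
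\[
\sum_a\sup|\partial_fg_{e,a}|\le w_{ef},\qquad\sum_a\sup|\partial_h\partial_fg_{e,a}|\le w_{efh},
\]
which gives (a).

For $y\in[L,U]$, add the edges of $y\setminus L$ to $L$ one at a time. This shows that $g_{e,a}(y)$ differs from $g_{e,a}(L)+\sum_{f\in y\setminus L}\partial_fg_{e,a}(L)$ by at most $\sum_{f,h\in D}\sup|\partial_h\partial_fg_{e,a}|$. Maximizing or minimizing the linear expression and summing over $a$ yields
\begin{equation}\label{taylor}
\Big|g_e^\pm(L,U)-g_e(L)-\frac12\sum_{f\in D}\big(\partial_fg_e(L)\pm j_{ef}(L)\big)\Big|\le\sum_{f,h\in D}w_{efh}.
\end{equation}
Subtracting the two cases, and using (a) to replace $j_{ef}(L)$ by $j_{ef}(y)$, proves (b).

The Lipschitz bounds in (c) follow from (a) and \eqref{weights}. Now take expectations in \eqref{taylor} with $(L,U)=(G_l,G_u)$. Since $\partial_fg_e$ and $j_{ef}$ do not depend on coordinate $f$, we obtain
\[
\psi_n^\pm(l,u)=\psi(l)+\tfrac12(u-l)\big(\psi'(l)\pm\Gamma_n(l)\big)+O\big((u-l)^2\big),
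\]
and (c) follows. Part (d) is McDiarmid's inequality, since $\sum_fw_{ef}^2\le C/n$.
\end{proof}

\subsection{The Interval Map}

For the termwise and window rules, $\psi_n^\pm$ and $\Gamma_n$ are polynomials that do not depend on $n$. For the exact rule they are those of the window rule of order $n$. In that case $\psi_n^+$ is nonincreasing in $n$ and $\psi_n^-$ is nondecreasing, so $\Gamma_n$ is nonincreasing by Lemma~\ref{lem:local}(c). Thus limits $\psi^\pm$ and $\Gamma$ exist for every rule. The convergence is uniform because of the Lipschitz bounds, and the limits also satisfy (c).

For the termwise rule they are explicit. With sums over $k\ge2$,
\[
\psi^+(l,u)=\theta_1+\sum_{\theta_k>0}\theta_ku^{d_k}+\sum_{\theta_k<0}\theta_kl^{d_k},\qquad\Gamma(x)=\sum_k|\theta_k|d_kx^{d_k-1},
\]
and $\psi^-$ is obtained by exchanging $l$ and $u$.

The \emph{interval map} of a rule is
\[
\Phi([l,u])=\big[\sigma(\psi^-(l,u)),\ \sigma(\psi^+(l,u))\big],\qquad0\le l\le u\le1.
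\]
Define $\Phi_n$ likewise from $\psi_n^\pm$. These maps are Lipschitz, preserve inclusion, take values inside a fixed compact subinterval of $(0,1)$, and send $\{x\}$ to $\{\varphi(x)\}$. The iterates $\Phi^k([0,1])$ decrease to a fixed interval $I^*$, which contains every interval $I$ with $I\subseteq\Phi(I)$.

At a fixed point $p$ of $\varphi$, put
\[
\kappa=p(1-p)\Gamma(p),\qquad\kappa_n=p(1-p)\Gamma_n(p).
\]
Then $\kappa_n\to\kappa$, and $\kappa_n=\kappa$ for the termwise and window rules. Lemma~\ref{lem:local}(c) gives
\begin{align}
|\Phi_n(I)|&=\kappa_n|I|+O(|I|^2)\qquad\text{whenever }p\in I,\label{length}\\
\Phi([p-r,p+r])&=[\,p-\kappa r+O(r^2),\ p+\kappa r+O(r^2)\,],\label{sym}
\end{align}
and \eqref{length} also holds for $\Phi$ and $\kappa$. For a given rule, we call $\theta$
\begin{itemize}
\item \emph{collapsing} if $I^*$ is a single point $p$ and $\kappa<1$;
\item \emph{trapping} if some interval $I$ of positive length lies in the interior of $\Phi(I)$;
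\item \emph{critical} otherwise.
\end{itemize}
Trapping forces $|I^*|>0$. By \eqref{sym}, $\theta$ is trapping whenever $\kappa>1$ at some fixed point. In particular, $I^*=\{p\}$ implies $\kappa\le1$.

\begin{lemma}\label{lem:window}
If $\theta$ is collapsing for the exact rule, then it is collapsing for the window rules of all sufficiently large orders, and their values of $\kappa$ converge to that of the exact rule.
\end{lemma}

\begin{proof}
In the notation of the exact rule, the window rule of order $m$ has map $\Phi_m$ and rate $\kappa_m\to\kappa<1$. Its largest fixed interval $I_m^*$ contains $p$ and decreases with $m$. By uniform convergence, the limit of these intervals is fixed by $\Phi$, so $|I_m^*|\to0$. By \eqref{length}, $|I_m^*|=\kappa_m|I_m^*|+O(|I_m^*|^2)$ uniformly in $m$. Hence $|I_m^*|=0$ for large $m$.
\end{proof}

\subsection{Time to Coalescence}

The classification above determines the behavior of $T$ under every schedule.

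\begin{theorem}\label{thm:threshold}
Fix the statistics and one of the rules.
\begin{enumerate}
\item[(i)] If $\theta$ is collapsing and $\kappa<\rho<1$, there are $C$ and $n_0$ such that
\[
\Pr(T>R_k)\le CN\rho^k
\]
for all $n\ge n_0$, all schedules and all $k\ge0$.
\item[(ii)] If $\theta$ is trapping, there are $c>0$ and $n_0$ such that $\Pr(T\le e^{cn})\le e^{-cn}$ for all $n\ge n_0$ and all schedules.
\item[(iii)] The critical parameters form a Lebesgue null set in $\mathbb R^q$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), we first confine the update intervals to a neighborhood of $p$, and then trace undecided pairs backward in time. Part (ii) reverses the first of these comparisons, and (iii) is a scaling argument.

By conditioning, we may take the schedule to be deterministic. Let $P^{(i)}$ and $\xi_i$ be the interval and the coin of step $i$. Let $X_i$ indicate that step $i$ leaves its pair undecided, and let $i_f$ be the last step before $i$ at which $f$ was updated. When considering step $i$, we form the graphs $G_x$ from the latest coins $\xi_{i_f}$, using auxiliary independent coins for pairs not yet updated. For each $i$, these $N$ coins are independent and uniform.

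\smallskip\noindent\emph{Confinement.} By Lemma~\ref{lem:window} and the ordering of the rules, it suffices to prove (i) for the termwise and window rules. Fix $0<\epsilon<\min(p,1-p)/2$. Let $I_0=[0,1]$, and let $I_{k+1}$ be $\Phi(I_k)$ widened by $\zeta$ at each end. By continuity, we can choose $k_0$ and then a small $\zeta>0$ so that $I_{k_0}\subseteq[p-\epsilon,p+\epsilon]$. Put
\[
b_k=\sup_{i>R_k}\Pr(P^{(i)}\not\subseteq I_k),
\]
so that $b_0=0$. If $i>R_{k+1}$, then $i_f>R_k$ for every $f$. If moreover all the intervals $P^{(i_f)}$ lie in $I_k=[l,u]$, then $[L,U]\subseteq[G_l,G_u]$ just before step $i$. Lemma~\ref{lem:local}(d) now gives $b_{k+1}\le Nb_k+4e^{-c\zeta^2n}$.

Call step $i$ \emph{regular} if $P^{(i)}$ and all the $P^{(i_f)}$ lie in $[p-\epsilon,p+\epsilon]$. Since $k_0$ is fixed, there is $c_1=c_1(\epsilon)>0$ such that, for large $n$,
\begin{equation}\label{regular}
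\Pr(\text{step $i$ is not regular})\le(N+1)b_{k_0}\le e^{-c_1n}\qquad(i>R_{k_0+1}).
\end{equation}

\smallskip\noindent\emph{Backward recursion.} For the rules at hand, $g_e^\pm$ is the average, over windows $W$ of size $m$, of the corresponding bound in the $m$-vertex model on $W$. (Take $m=v$ for the termwise rule.) At a regular step, $L$ and $U$ agree with $G_{p-\epsilon}$ outside $M=G_{p+\epsilon}\setminus G_{p-\epsilon}$. Let $e$ be the pair updated. Applying Lemma~\ref{lem:local}(b) in each window, and using $\sigma'=\sigma(1-\sigma)$, we get
\begin{equation}\label{split}
|P^{(i)}|\le\big(p(1-p)+\epsilon\big)\avg_W\sum_{f\subset W,\,f\ne e}X_{i_f}Q_f^W,
\qquad Q_f^W=j_{ef}^W(G_{p-\epsilon})+3\sum_{h\in M,\,h\subset W}w_{efh}^W.
\end{equation}
The superscript $W$ refers to the model on $W$.

The \emph{type} of a coin records which of $[0,p-\epsilon]$, $(p-\epsilon,p+\epsilon]$ and $(p+\epsilon,1]$ contains it. Each type has probability at least $\epsilon$. The variable $Q_f^W$ depends only on the types of the coins $\xi_{i_h}$ with $h\subset W$ and $h\ne e,f$. With $C$ independent of $\epsilon$,
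\begin{equation}\label{Q}
\sum_f\E Q_f^W\le\Gamma(p)+C\epsilon,\qquad\sum_f\sup Q_f^W\le C.
\end{equation}

The two factors $X_{i_f}$ and $Q_f^W$ are dependent, so we bound conditional probabilities. Let $a(k,r)$ be the supremum of $\Pr(X_i=1\mid\mathcal A)$ over all $i>R_{k_0+k}$ and all events $\mathcal A$ that prescribe the types of at most $r$ specified coins other than $\xi_i$. This is nondecreasing in $r$. If $\xi_i$ is allowed among the prescribed coins, the conditional probability is at most $a(k,r)/\epsilon$, as one sees by dropping that prescription.

Fix $i>R_{k_0+k+1}$ and an event $\mathcal A$ as in the definition. Then $\Pr(X_i=1\mid\mathcal A)=\E(|P^{(i)}|\mid\mathcal A)$. Call $W$ \emph{clean} if $\mathcal A$ prescribes none of the coins $\xi_{i_f}$ with $f\subset W$, $f\ne e$. For a clean window, condition further on the types that determine $Q_f^W$. These are independent of $\mathcal A$ and do not involve $\xi_{i_f}$, so
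\[
\E(X_{i_f}Q_f^W\mid\mathcal A)\le a(k,r+m^2)\,\E Q_f^W.
\]
For any other window, the left side is at most $\epsilon^{-1}a(k,r)\sup Q_f^W$. Each pair $f\neq e$ lies in at most a fraction $m/n$ of the windows, so the fraction that are not clean is at most $rm/n$. Combining these bounds with \eqref{regular}--\eqref{Q} gives
\[
a(k+1,r)\le\Big(\kappa+C\epsilon+\frac{Cr}{\epsilon n}\Big)a(k,r+m^2)+\epsilon^{-r}e^{-c_1n}.
\]

Choose $\rho_1\in(\kappa,\rho)$, and then $\epsilon$ with $\kappa+C\epsilon<\rho_1$. When $r$ is at most a sufficiently small multiple of $n$, the coefficient above is at most $\rho_1$ and the last term is at most $e^{-c_1n/2}$. Iterating from $a(0,\cdot)\le1$, we find $c_2>0$ such that, for large $n$,
\[
a(k,0)\le\rho_1^k+\frac{e^{-c_1n/2}}{1-\rho_1}\le2\rho_1^k\qquad\text{for }k\le k_1:=\lfloor c_2n\rfloor.
\]
If $T>R_k$, some pair was left undecided by its last update up to step $R_k$, and that update came after $R_{k-1}$. A union bound gives $\Pr(T>R_k)\le CN\rho_1^k$ for all $k\le k_1$.

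To treat larger $k$, restart from the full box at steps $R_{k_1},R_{2k_1},\dots$. The restarted processes are independent, and coalescence of any one of them forces coalescence of the original. Since $CN\rho_1^{k_1}\le\rho^{k_1}$ for large $n$, multiplying the bounds proves (i).

\smallskip\noindent\emph{Trapping.} Let $[l,u]$, with $l<u$, lie in the interior of its image. Initially $[L,U]\supseteq[G_l,G_u]$. An update of $e$ preserves this inclusion provided that
\[
\sigma(g_e^-(G_l,G_u))\le l\quad\text{and}\quad\sigma(g_e^+(G_l,G_u))\ge u.
\]
By Lemma~\ref{lem:local}(d) and the convergence $\psi_n^\pm\to\psi^\pm$, this fails at any given step with probability at most $4e^{-c_3n}$. Also, $G_l=G_u$ at a given step with probability $(1-u+l)^N$. A union bound over $e^{cn}$ steps, with $c<c_3/2$, proves (ii).

\smallskip\noindent\emph{Critical parameters.} As functions of $\theta$, the values $\psi^\pm(l,u)$ are positively homogeneous and $1$-Lipschitz in the $\ell^1$ norm. Adding a constant to $\theta_1$ adds the same constant to both. In particular, the trapping set is open.

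Suppose first that $I^*=[l,u]$ with $l<u$, and write $[\logit l,\logit u]=[\mu-\lambda,\mu+\lambda]$. For $r>0$, the parameter $(1+r)\theta-(r\mu,0,\dots,0)$ has $\psi^\pm(l,u)=\mu\pm(1+r)\lambda$. The open $\ell^1$ ball of radius $r\lambda$ about that parameter therefore consists of trapping parameters. As this holds for every $r>0$, $\theta$ is not a density point of the non-trapping set. By the Lebesgue density theorem, the critical parameters of this kind form a null set.

Every other critical parameter has a fixed point $p$ with $\kappa=1$. Write it as $(\theta_1,\lambda\omega)$, with $\lambda>0$ and $\omega=(\omega_2,\dots,\omega_q)$ a unit vector. The function $\Gamma$ does not depend on $\theta_1$ and has the form $\lambda\Gamma_\omega$, where $\Gamma_\omega(p)$ is Lipschitz in $(p,\omega)$. Hence
\[
\lambda=\frac1{p(1-p)\Gamma_\omega(p)},\qquad\theta_1=\logit p-\lambda\sum_{k\ge2}\omega_kp^{d_k}.
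\]
These parameters lie in a locally Lipschitz image of the $(q-1)$-dimensional manifold $\{(p,\omega):\Gamma_\omega(p)>0\}$, which is null.
\end{proof}

Under the hypothesis of \eqref{old}, the theorem gives $\E T=O(s\log n)$ at every collapsing parameter. The interval map need not be a contraction on all of $[0,1]$. It is enough that its iterates reach a region in which an undecided pair produces, on average, fewer than one successor.

\subsection{Limit Law under Random Scan}

Under random scan we can say more. We identify intervals with their pairs of endpoints, and let $(l(\tau),u(\tau))$ solve
\begin{equation}\label{ode}
(l,u)'=\Phi(l,u)-(l,u),\qquad(l,u)(0)=(0,1).
\end{equation}
There is a unique solution for all $\tau\ge0$, because $\Phi$ is a Lipschitz map of a compact convex set into itself. Put $\delta=u-l$.

\begin{theorem}\label{thm:gumbel}
Use random scan.
\begin{enumerate}
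\item[(i)] For any of the rules, if $\theta$ is collapsing, then $A=(1-\kappa)\lim_{\tau\to\infty}e^{(1-\kappa)\tau}\delta(\tau)$ exists and lies in $(0,\infty)$. For every real $x$,
\[
\Pr\Big(T\le\frac{N\,(\log(AN)+x)}{1-\kappa_n}\Big)\longrightarrow\exp(-e^{-x}).
\]
Moreover, $\E T\sim N\log N/(1-\kappa)$.
\item[(ii)] For the termwise and window rules, if $\theta$ is not collapsing, then $\Pr(T\ge Nn^{1/9})\to1$.
\end{enumerate}
In particular, Butts's processes satisfy $\E T=O(n^2\log n)$ if and only if $\theta$ is collapsing for the termwise rule.
\end{theorem}

\begin{proof}
We compare the box with processes in which the pairs evolve independently. The comparison shows that the number of undecided pairs follows \eqref{ode} for a bounded time, and afterward has nearly the rates of a linear birth and death process.

Give each pair an independent rate-one Poisson clock, and update the pair when its clock rings. Let $Z_\tau=|D|$ at time $\tau$. Put $\eta=n^{-1/2}\log n$. We call a probability \emph{overwhelming} if its complement is smaller than every power of $1/n$.

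\smallskip\noindent\emph{Reference processes.} Let $[\alpha(\tau),\beta(\tau)]$ be a continuous deterministic path of subintervals of $[0,1]$. Start $(\hat L,\hat U)$ from $(G_{\hat l(0)},G_{\hat u(0)})$, formed from auxiliary coins. When $e$ is updated at time $\tau$ with coin $\xi$, set $\hat L_e=\one\{\xi\le\alpha(\tau)\}$ and $\hat U_e=\one\{\xi\le\beta(\tau)\}$. At time $\tau$, this process has the law of $(G_{\hat l(\tau)},G_{\hat u(\tau)})$, where
\[
(\hat l,\hat u)'=(\alpha,\beta)-(\hat l,\hat u).
\]
By Lemma~\ref{lem:local}(d), the expected number of updates up to time $n$ at which $|g_e^\pm(\hat L,\hat U)-\psi_n^\pm(\hat l,\hat u)|>\eta$ for either sign is at most $4nNe^{-c\log^2n}$. Induction over the updates therefore gives two comparisons. Each holds with overwhelming probability at all times up to $n$ for which the path is defined.
\begin{itemize}
\item \emph{Outer comparison.} If $[\alpha,\beta]$ is $\Phi_n([\hat l,\hat u])$ widened by $\eta$ at each end, and $[\hat l,\hat u]$ starts at $[0,1]$, then $[L,U]\subseteq[\hat L,\hat U]$.
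\item \emph{Inner comparison.} If $[\alpha,\beta]$ is $\Phi_n([\hat l,\hat u])$ narrowed by $\eta$ at each end, then $[L,U]\supseteq[\hat L,\hat U]$, whatever the initial interval.
\end{itemize}

\smallskip\noindent\emph{The differential equation.} Assume that $\theta$ is collapsing. The solution of \eqref{ode} satisfies $l\le p\le u$, since $\Phi$ preserves this convex set. It is an exponentially weighted average of its initial value and the past values of $\Phi(l,u)$. By monotonicity and continuity, the interval $I=[\liminf l,\limsup u]$ therefore satisfies $I\subseteq\Phi(I)$. Hence $I=\{p\}$ and $\delta\to0$.

By \eqref{length}, $\delta'=-(1-\kappa)\delta+O(\delta^2)$. Thus $\delta$ stays positive and decays exponentially. It follows that $(\log\delta)'+(1-\kappa)$ is integrable, which proves the assertion about $A$.

Let $\delta_n=\hat u-\hat l$ for the path of the outer comparison. Along this path, both $[\hat l,\hat u]$ and $[\alpha,\beta]$ contain $p$, and
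\[
\delta_n'=-(1-\kappa_n)\delta_n+O(\delta_n^2)+2\eta.
\]
On bounded time intervals $\delta_n\to\delta$, by Gronwall's inequality. Put $\gamma=(1-\kappa)/2$. For large $n$, $\delta_n$ therefore enters, by a fixed time, a neighborhood of zero in which $\delta_n'\le-\gamma\delta_n+2\eta$. Consequently
\begin{equation}\label{width}
\delta_n(\tau)\le C\varepsilon_\tau,\qquad\text{where }\varepsilon_\tau=e^{-\gamma\tau}+\eta.
\end{equation}

\smallskip\noindent\emph{Bounded times.} Consider the reference process with $[\alpha,\beta]=\Phi([l,u])$ and $(\hat l,\hat u)=(l,u)$. Let $\chi(\tau)$ be the probability that a given pair has different statuses in this process and in $(L,U)$. By symmetry it is the same for all pairs. By Lemma~\ref{lem:local}(a) and (d),
\[
\E\big|g_e^\pm(L,U)-\psi^\pm(l,u)\big|\le C\chi(\tau)+o(1),
\]
uniformly in $\tau$. A difference in status requires a coin to fall between corresponding thresholds of the two processes. Hence $\chi(\tau)\le\int_0^\tau(C\chi(\tau')+o(1))\,d\tau'$, and Gronwall's inequality gives $\chi(\tau_0)\to0$ for each fixed $\tau_0$. The number of undecided pairs in the reference process is binomial, so
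\begin{equation}\label{lln}
Z_{\tau_0}/N\longrightarrow\delta(\tau_0)\quad\text{in probability.}
\end{equation}

\smallskip\noindent\emph{Birth and death rates.} Return to the outer comparison, and fix $\tau\le n$. Put $M=\hat U\setminus\hat L$, and form $G_p$ from the latest coins. Then $G_p\in[\hat L,\hat U]$. With overwhelming probability, uniformly in $\tau$, both $L$ and $U$ agree with $G_p$ outside $M$, and for all $f$,
\begin{equation}\label{good}
\sum_{h\in M}w_{fh}\le C\varepsilon_\tau,\qquad|g_f(G_p)-\psi(p)|\le\eta,\qquad\Big|\sum_ej_{ef}(G_p)-\Gamma_n(p)\Big|\le\eta.
\end{equation}
Indeed, changing pair $h$ changes each of these quantities by $O(w_{fh})$, by Lemma~\ref{lem:local}(a), \eqref{weights} and the symmetry of the weights. McDiarmid's inequality therefore applies. The mean of the first sum is bounded using \eqref{width}. The mean of $\sum_ej_{ef}(G_p)$ is $\Gamma_n(p)$, because it does not depend on $f$ and its sum over $f$ is $N\Gamma_n(p)$.

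On this event, Lemma~\ref{lem:local}(a) gives $g_e^\pm=\psi(p)+O(\varepsilon_\tau)$ for every $e$. Hence
\[
|P_e|=\big(p(1-p)+O(\varepsilon_\tau)\big)(g_e^+-g_e^-)=O(\varepsilon_\tau).
\]
Summing Lemma~\ref{lem:local}(b) over $e$, with $y=G_p$, and using \eqref{weights} and \eqref{good}, we also have $\sum_e(g_e^+-g_e^-)=(\Gamma_n(p)+O(\varepsilon_\tau))Z_\tau$. The rates at which $Z_\tau$ rises and falls by one are therefore
\begin{equation}\label{rates}
\lambda^\uparrow=\sum_{e\notin D}|P_e|=(\kappa_n+O(\varepsilon_\tau))Z_\tau,\qquad\lambda^\downarrow=\sum_{e\in D}(1-|P_e|)=(1+O(\varepsilon_\tau))Z_\tau.
\end{equation}
Off this event both rates are at most $N$. They vanish when $Z_\tau=0$.

\smallskip\noindent\emph{Extinction.} The classical extinction probability of a linear birth and death process with rates $\kappa_n$ and $1$ is
\[
F(\tau)=1-\frac{1-\kappa_n}{e^{(1-\kappa_n)\tau}-\kappa_n}.
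\]
It satisfies $F(0)=0$ and $F'=(1-F)(1-\kappa_nF)$. Put $\tau_*=(\log(AN)+x)/(1-\kappa_n)$. Abbreviate $F=F(\tau_*-\tau)$ and $Z=Z_\tau$, with the convention $0^0=1$. The forward equation for the finite Markov chain $(L,U)$ gives
\[
\frac d{d\tau}\E F^Z=\E\Big[F^{Z-1}(1-F)\big\{(\lambda^\downarrow-Z)-F(\lambda^\uparrow-\kappa_nZ)\big\};\ Z\ge1\Big].
\]
Since $ZF^{Z-1}(1-F)\le1$, \eqref{rates} shows that this derivative is $O(\varepsilon_\tau)$. Integrate from a fixed $\tau_0$ to $\tau_*$. As $\eta\tau_*\to0$,
\[
\Big|\Pr(Z_{\tau_*}=0)-\E\,F(\tau_*-\tau_0)^{Z_{\tau_0}}\Big|\le Ce^{-\gamma\tau_0}+o(1).
\]
By \eqref{lln} and the formula for $F$, the expectation converges to
\[
\exp\big(-A^{-1}(1-\kappa)e^{(1-\kappa)\tau_0}\delta(\tau_0)\,e^{-x}\big).
\]
Letting $\tau_0\to\infty$ proves that $\Pr(Z_{\tau_*}=0)\to\exp(-e^{-x})$.

The number of updates by time $\tau_*$ is Poisson with mean $N\tau_*$, and so equals $N\tau_*+o(N)$ in probability. The limit is continuous in $x$, and the law of $T$ follows. Restarting from the full box gives $\Pr(T>jk)\le\Pr(T>k)^j$, whence $\E T\le k/\Pr(T\le k)$ for every $k$. Together with the limit law, this gives the asymptotic mean and completes (i).

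\smallskip\noindent\emph{Parameters that are not collapsing.} For the rules in (ii), $\Phi_n=\Phi$ is smooth. Use the coordinates $z=(-l,u)$, in which $\Phi$ is increasing. Let $z^*$ represent $I^*$, and let $J$ be the Jacobian at $z^*$. It is a nonnegative $2\times2$ matrix.

Its spectral radius is at most one. Otherwise, take a nonnegative Perron eigenvector $\omega$. For small $r>0$ we would have $\Phi(z^*+r\omega)\ge z^*+r\omega$, by linearization in the coordinates where $\omega$ is positive and by monotonicity in the others. This contradicts the maximality of $I^*$. It follows that $\|e^{\tau(J-\mathrm{Id})}\|\le C(1+\tau)$.

Now put $r=\sqrt\eta$. If $|I^*|>0$, let $z_0=z^*$. Otherwise $I^*=\{p\}$ and $\kappa=1$, and we let $z_0$ represent $[p-r,p+r]$. In both cases $\Phi(z_0)-z_0=O(r^2)$, by \eqref{sym} in the second. Start the path of the inner comparison at $z_0$.

As long as $\|z-z_0\|_\infty\le r/2$, the interval $z$ has length at least $r$. Its image has length greater than $2\eta$, by continuity in the first case and by \eqref{length} in the second. So the path is defined, and
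\[
(z-z_0)'=(J-\mathrm{Id})(z-z_0)+O(r^2).
\]
Hence $\|z(\tau)-z_0\|_\infty\le C(1+\tau)^2r^2$, which is $o(r)$ for $\tau\le2n^{1/9}$. The inner comparison thus applies up to time $2n^{1/9}$. At that time the reference process has an undecided pair with probability at least $1-(1-r)^N\to1$. With probability tending to one, more than $Nn^{1/9}$ updates have occurred by then.
\end{proof}

\subsection{Cost of the Algorithm}

Under random scan, the distance into the past that CFTP requires has the same law as $T$. Doubling from an initial depth of $N$, as in \citet{butts}, uses at most four times that many updates. At a collapsing parameter, an exact draw therefore takes $\Theta(n^2\log n)$ updates in expectation. A window update costs $O(n^{m-2})$ operations by direct enumeration. For $m=v$ this is the same order as the direct computation of a change score.

The theorems also compare schedules. If $\theta$ is collapsing and $\kappa>0$, Theorem~\ref{thm:threshold} shows that any systematic sweep coalesces within $(1+o(1))N\log N/\log(1/\kappa)$ updates, with probability tending to one. Since $\log(1/\kappa)>1-\kappa$, this is strictly faster than random scan.

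\section{Application to the Markov Graphs}\label{sec:markov}

\subsection{The Two-Star and Triangle Models}

If $\theta_2,\dots,\theta_q$ have a common sign, all pieces are maximized at the same corner of the box, and the three rules coincide. When the sign is positive, $\Phi([l,u])=[\varphi(l),\varphi(u)]$ and $\kappa=\varphi'(p)$. The collapsing region is then the high temperature phase of \citet{bbs}, and Theorem~\ref{thm:gumbel} supplies the constant and the limit law there. A single negative parameter also gives an explicit threshold.

\begin{proposition}\label{prop:neg}
Let $q=2$, let $H_2$ have $d+1$ edges, and let $\theta_2=-b<0$. Let $p$ be the unique solution of $\logit p=\theta_1-bp^d$, so that
\[
\kappa=b\,d\,p^d(1-p).
\]
Then $\theta$ is collapsing if $\kappa<1$, critical if $\kappa=1$, and trapping if $\kappa>1$.
\end{proposition}

\begin{proof}
In view of \eqref{sym}, it suffices to show that $|I^*|>0$ implies $\kappa>1$. We use the minimum principle for the Schwarzian derivative $Sf=f'''/f'-\frac32(f''/f')^2$ \citep{singer}. We have $S\sigma=-1/2$ and $S(\theta_1-bx^d)=(1-d^2)/(2x^2)\le0$. By the rule $S(f\circ h)=(Sf\circ h)(h')^2+Sh$, the increasing map $f=\varphi\circ\varphi$ has $Sf<0$ on $(0,1)$. Hence $f'$ has no local minimum there, since at such a point $f''=0$ and $f'''\ge0$.

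Here $\Phi([l,u])=[\varphi(u),\varphi(l)]$. If $I^*=[l,u]$ with $l<u$, then $l<p<u$ are three fixed points of $f$. By the mean value theorem, $f'=1$ at a point on each side of $p$. Therefore $\kappa^2=f'(p)>1$.
\end{proof}

The families simulated by \citet{butts} are the two-star model ($d=1$) and the triangle model ($d=2$). Maximizing $\kappa$ over $p$ shows that $\theta$ is collapsing for every $\theta_1$ exactly when $b<(1+1/d)^{d+1}$. This bound is $4$ for two-stars and $27/8$ for triangles. For triangles, the contraction argument based on $\sigma'\le1/4$ reaches only $b<2$.

\subsection{Parameters of Mixed Sign}

For the model with edges, two-stars and triangles,
\[
g_{ij}(y)=\theta_1+\frac1{n-2}\sum_{k\ne i,j}\Big(\frac{\theta_2}2(y_{ik}+y_{jk})+\theta_3y_{ik}y_{jk}\Big).
\]
The summands involve disjoint sets of pairs. The window rule of order three is therefore the exact rule, and it costs $O(n)$ operations per update. The two rules have
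\[
\Gamma_{\rm termwise}(x)=|\theta_2|+2|\theta_3|x,\qquad\Gamma_{\rm window}(x)=(1-x)|\theta_2|+x|\theta_2+2\theta_3|.
\]
When the signs differ, the window rule benefits from a cancellation that the termwise rule discards.

\begin{proposition}\label{prop:mixed}
For all $\theta$ in a neighborhood of $(9/8,-3,3/2)$, the termwise rule needs $e^{\Omega(n)}$ updates with probability tending to one, while the window rule of order three has $\E T=O(N\log N)$ under random scan. At that point itself, the window rule has $\E T\sim\frac85N\log N$.
\end{proposition}

\begin{proof}
At the stated point $\psi(1/2)=0$, so $p=1/2$ is a fixed point. The termwise rule has $\kappa=9/8$. The point is therefore trapping, and this is an open condition.

For the window rule, each undecided pair adjacent to $e$ contributes at most $B/(2(n-2))$ to $g_e^+-g_e^-$, where $B=\max(|\theta_2|,|\theta_2+2\theta_3|)$. Hence $|\Phi(I)|\le B|I|/4$, and every parameter with $B<4$ is collapsing. At the stated point, $B=3$ and $\kappa=3/8$. Now apply Theorems~\ref{thm:threshold} and~\ref{thm:gumbel}.
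\end{proof}

Thus coalescence can be detected exponentially faster than by the original rule, using the same Gibbs sampler and the same coins.

\section{Extensions}\label{sec:ext}

\subsection{Arbitrary Bounding Processes}

Call a sequence of boxes a \emph{bounding process} if it starts from the full box, and each box contains the image of its predecessor under the current Gibbs update. No limit is placed on the computation used to choose the boxes. The window rules are asymptotically optimal in this class.

\begin{theorem}\label{thm:opt}
For almost every $\theta\in\mathbb R^q$, one of the following holds under random scan.
\begin{enumerate}
\item[(i)] There is $\kappa^*<1$ such that, for every $\epsilon>0$, every bounding process needs at least $(1-\epsilon)N\log N/(1-\kappa^*)$ updates with probability tending to one, while some window rule of fixed order has $\E T\le(1+\epsilon)N\log N/(1-\kappa^*)$ for large $n$.
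\item[(ii)] There is $c>0$ such that, for large $n$, every bounding process needs more than $e^{cn}$ updates with probability at least $1-e^{-cn}$.
\end{enumerate}
Case (i) holds when $\theta$ is collapsing for the exact rule, and case (ii) when it is trapping for that rule.
\end{theorem}

\begin{proof}
The exact rule replaces a box by the smallest box containing its image. By induction, every bounding process contains the box of the exact rule at every step. The lower bounds thus follow from Theorems~\ref{thm:threshold}(ii) and~\ref{thm:gumbel}(i), with $\kappa^*$ the rate of the exact rule. The upper bound follows from Lemma~\ref{lem:window} and Theorem~\ref{thm:gumbel}(i). By Theorem~\ref{thm:threshold}(iii), the two cases cover almost every $\theta$.
\end{proof}

\subsection{Coalescence of the Gibbs Sampler Itself}

Case (ii) of Theorem~\ref{thm:opt} can occur even when all the Gibbs trajectories meet in polynomial time. This happens already in the two-star model.

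\begin{proposition}\label{prop:gap}
Consider the two-star model with $\theta=(b/2,-b)$ and $4<b<8$, under random scan. With probability tending to one, every bounding process needs $e^{\Omega(n)}$ updates, whereas the Gibbs trajectories from all $2^N$ initial graphs coalesce within $O(N^2)$ updates. The mixing time is $O(N\log N)$.
\end{proposition}

\begin{proof}
Here $p=1/2$ and $\kappa=b/4>1$, so the first claim follows from Proposition~\ref{prop:neg} and Theorem~\ref{thm:opt}.

Let $z$ be the difference of the adjacency matrices of two trajectories driven by the same coins. Put $x_i=\sum_jz_{ij}$, $Z=\sum_e|z_e|$ and $Q=\sum_i|x_i|$. Split an update of $e=\{i,j\}$ into two stages. The first resets $z_e$ to zero, giving new values $\tilde x_i,\tilde x_j$. The second sets $z_e=-\operatorname{sgn}(\tilde x_i+\tilde x_j)$ with probability at most $b|\tilde x_i+\tilde x_j|/(8(n-2))$, and otherwise leaves it zero.

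The second stage cannot increase $Q$. When it acts, at least one of $\tilde x_i,\tilde x_j$ has the sign of their sum, so its absolute value falls by one, while that of the other rises by at most one. For the first stage, suppose that $k_i$ pairs at vertex $i$ have $z_e\ne0$. Resetting any of at least $|x_i|$ of them lowers $|x_i|$ by one, and resetting any other raises it by at most one. The changes in $|x_i|$ thus sum to at most $k_i-2|x_i|$. Averaging over $e$, the values $Z',Q'$ after one update satisfy
\[
N\,\E(Q'-Q)\le2Z-2Q,\qquad N\,\E(Z'-Z)\le-Z+\frac{b\,((n-1)Q+2Z)}{8(n-2)},
\]
conditionally on the current graphs.

Choose $\lambda\in(b/16,1/2)$. For large $n$, these bounds give $\E(Z'+\lambda Q')\le(1-c/N)(Z+\lambda Q)$. Since $Z+\lambda Q\le2N$, the two trajectories differ after $k$ updates with probability at most $2Ne^{-ck/N}$. This proves the mixing bound. Comparing each of the $2^N$ trajectories with the one from the empty graph, and taking $k=CN^2$, proves the coalescence bound.
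\end{proof}

\section{Conclusion}

For dense subgraph-count models, a two-dimensional iteration that does not involve $n$ decides whether Butts's sampler is efficient. Where the iteration collapses at a geometric rate, the sampler needs order $n^2\log n$ updates, with an explicit leading constant and Gumbel fluctuations in the coalescence time. Almost everywhere else it needs exponentially many. Window rules enlarge the efficient region, and up to a null set no bounding process for this coupling enlarges it further. Proposition~\ref{prop:gap} shows that the remaining barrier can be due to the use of boxes alone.

The bound \eqref{old} applies to arbitrary statistics, whereas our results concern homogeneous subgraph counts in the dense scaling. Sparse models and models with covariates are not treated. We have also not determined the exact order of $T$ at critical parameters, or the order of $\log T$ in the trapping region, where for a systematic sweep it lies between $n$ and $n^2$.

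\end{document}
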